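# Data-Driven Attack Detection for Non-Explosive Stochastic Linear Systems: Whiteness Determines the Monitor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper quantifies what an attack monitor loses by not knowing the model of a noisy linear system of order at most $n$ and spectral radius at most one. The main result is a deterministic uniqueness theorem. Consider two models of order at most $n$, with poles and zeros in the closed unit disc, whose residuals pass an explicit whiteness test on the same record of length $T$. We prove that on every continuation of length $L\le T$ the two residuals agree, up to additive and relative errors of size
$$\exp\big(\tilde O(\kappa)\big)-1,\qquad \kappa=n^2/T+n\sqrt{L/T}.$$
Here $\tilde O$ hides powers of $\log T$, the test level and the number of sensors, and $T/n$ must exceed such a factor. No stability margin, excitation, identifiability or noise distribution is assumed. Consequently, any such model that whitens the data reproduces the steady-state Kalman residual under every attack. This holds even for a poisoned record, provided the Kalman residual still passes the test. For Gaussian noise with nonsingular measurement covariance, we construct attacks that match the exponent $\kappa$ and evade every monitor whose false-alarm rate is controlled over the whole class. The safe horizon for accuracy $\delta\le1/2$ is then $\tilde\Theta(n^2L/\delta^2)$, against at most $2n$ without noise. We give no efficient algorithm for finding a whitening model.

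## I. Introduction

A model-based attack monitor compares the measurements with the predictions of a known model. A data-driven monitor must extract those predictions from the measurements themselves. Krishnan and Pasqualetti [1] showed that, for deterministic linear systems, the two have the same undetectable attacks after $\nu+\mu\le 2n$ attack-free samples, where $\nu$ and $\mu$ are the observability and excitability indices. Their result needs only one output trajectory and does not require the system to be identifiable. It relies on exact rank conditions, and they left the stochastic case open.

We ask whether the equivalence survives noise with the same freedom from identifiability assumptions. Consider
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k)+Du(k)+v(k),\tag{1}$$
with state dimension at most $n$, output $y(k)\in\mathbb R^p$ and attack input $u$. The pairs $(w(k),v(k))$ are i.i.d., centered and Gaussian, and $v(k)$ has a positive definite covariance, however small. The spectral radius satisfies $\rho(A)\le1$. We call $\{0,\dots,T-1\}$ the *record* and $\{T,\dots,T+L-1\}$ the *detection window*.

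**Problem 1 *(Data-driven residual generation).*** Using only the outputs on the record, construct a residual that reproduces the model-based residual on the detection window under every attack. Determine the best possible accuracy. □

**Related work.** The limits of model-based detection are characterized in [2] for deterministic systems and in [3] for stochastic ones. Monitoring the Kalman innovations goes back to [4]. Stochastic data-driven detection from repeated attack-free input-output experiments is studied in [5].

Testing innovations for whiteness is a classical way to validate a filter [6]. For stationary processes and infinite data, it is justified by the uniqueness of the minimum-phase spectral factor. Our main theorem is a counterpart of that uniqueness for a single finite sequence. The idea of describing white noise by deterministic constraints appears in [7].

Online methods compete with the Kalman filter, or with related predictors, for marginally stable systems [8]–[10]. They bound the cumulative prediction error in terms of properties of the system. For instance, the bound in [8] depends on the stability of the filter and can be exponential in the Jordan block size. An attacker chooses when and how to act, so Problem 1 requires a guarantee at a given time and for all continuations.

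The closest technical work concerns an unknown linear recurrence observed in white noise, without process noise [11], [12]. Ostrovskii [12] shows that the norm of a causal reproducing filter is of order $n/\sqrt T$ in the worst case, so this scale is not new. We take from these works the idea of removing unknown modes with a filter close to the identity. In our problem the noise coloring is also unknown, and the competing model may depend on the data in any way.

**Paper contributions.**

(i) We prove that whiteness on a finite record determines the residual on the detection window, among models with poles and zeros in the closed unit disc (Theorem 2.2).

(ii) We obtain a data-driven monitor whose guarantee is independent of the system matrices and the initial state. It tolerates any poisoning of the record that the model-based whiteness test would accept (Theorem 2.3).

(iii) For every system of order at most $n/2$ with its filter in steady state, we construct sensor attacks showing that the exponent is optimal, up to powers of $\log T$, $p$ and the test level (Theorem 2.4).

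## II. Data-driven attack detection

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For a sequence $e$, we set $e_+=(e(T),\dots,e(T+L-1))$. The letters $c,c'$ denote positive universal constants that may change between occurrences.

### A. Residual generators and model-based detection

**Definition 1 *(Admissible generator).*** A residual generator $(A,K,C,S,\xi)$ maps a sequence $y$ to the residual $e$ given by
$$\hat x(k+1)=A\hat x(k)+K\big(y(k)-C\hat x(k)\big),\quad \hat x(0)=\xi,\quad e(k)=S^{-1}\big(y(k)-C\hat x(k)\big).\tag{2}$$
All entries are real, and $S$ is lower triangular with positive diagonal. The order of the generator is the size of $A$. It is *admissible* if $\rho(A)\le1$ and $\rho(A-KC)\le1$. □

Removing the unobservable part of (1) does not change its output. After this reduction, the filtering Riccati equation has a solution $P\succeq0$ whose gain satisfies $\rho(A-KC)\le1$ [13]. Correlation between $w$ and $v$ is handled by the usual output injection. We therefore assume that such a $P$ exists.

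Write $x(0)=\xi+\tilde x$, where $\tilde x\sim\mathcal N(0,P)$ is independent of the noise. This does not restrict $x(0)$, because $\xi$ may depend on $\tilde x$. Let $SS^\top$ be the steady-state innovation covariance. The resulting *Kalman generator* is admissible, and its residual is i.i.d. $\mathcal N(0,I)$ when $u\equiv0$. The model-based monitor is given this generator.

**Definition 2 *(White residual).*** Let $R_j=\frac1T\sum_k e(k+j)e(k)^\top$, where the sum is over those $k$ for which $k$ and $k+j$ lie in the record. The sequence $e$ is *white at level* $\gamma\ge1$ if, for all complex $\zeta$ with $|\zeta|=1$,
$$\Big\|\sum_{k\in\mathcal J}e(k)\zeta^k\Big\|^2\le\gamma|\mathcal J|\quad\text{for every interval }\mathcal J\text{ in the record},\tag{W1}$$
$$\Big\|\sum_{|j|\le\ell}R_j\zeta^j-I\Big\|\le\gamma\sqrt{\ell/T}\quad\text{for }1\le\ell\le T.\tag{W2}$$

By Bernstein's inequality, the suprema over $\zeta$ are at most twice the maxima over $13T$ equally spaced points. So the level of a given residual can be computed, within a constant factor, in polynomial time.

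**Proposition 2.1 *(The nominal residual is white).*** Let $0<\alpha<1$. If $u=0$ on the record and $\gamma\ge c(p+\log(T/\alpha))$, then the Kalman residual is white at level $\gamma$ with probability at least $1-\alpha$.

*Proof.* Fix $\zeta,\mathcal J,\ell$ and a unit vector $b\in\mathbb C^p$. The variable $b^*\sum_{\mathcal J}e(k)\zeta^k$ is Gaussian with second moment $|\mathcal J|$. The variable $b^*(\sum_{|j|\le\ell}R_j\zeta^j)b$ is a quadratic form in $e$ with mean one, and its matrix has Frobenius norm at most $\sqrt{3\ell/T}$.

Let $t\ge1$. By the Gaussian tail bound and the Hanson–Wright inequality [14], the two variables deviate from their means by at most $c\sqrt{t|\mathcal J|}$ and $ct\sqrt{\ell/T}$, except with probability $ce^{-t}$. Take a union bound over $\mathcal J$, $\ell$, the frequency grid and a $1/4$-net of at most $e^{cp}$ vectors $b$. ∎

### B. Uniqueness of the whitening generator

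Define
$$\Lambda=p+\gamma+\log T,\qquad \kappa=\frac{n^2}{T}+n\sqrt{\frac LT}.$$

**Theorem 2.2 *(Whiteness determines the residual).*** There is a universal constant $c_1$ with the following property. Let $n\ge1$, $T\ge\Lambda^{c_1}n$ and $1\le L\le T$. Let $y(0),\dots,y(T-1)$ be any vectors in $\mathbb R^p$. Suppose that two admissible generators of order at most $n$ have residuals $e$ and $\hat e$ that are white at level $\gamma$. Then there are a matrix $\Delta$ and a vector $r$ such that, for every continuation $y_+$,
$$\hat e_+=(I+\Delta)e_++r,\qquad\|\Delta\|_F+\|r\|\le\exp(\Lambda^{c_1}\kappa)-1.\tag{3}$$

The proof is in the Appendix. The two generators need not be close: their frequency responses may differ by an unbounded factor. We show that such differences are confined to arcs of total length $\tilde O(n/T)$, and we construct a causal filter that removes these arcs at a controlled cost.

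### C. Data-driven attack detection monitor

The monitor selects an admissible generator of least order whose residual $\hat e$ is white at level $\gamma$, and runs it on the detection window. It raises an alarm if there is no such generator. The least order plays the role of the Hankel information of [1], and its definition does not involve $n$.

**Theorem 2.3 *(Safe time horizon length).*** Let $T\ge\Lambda^{c_1}n$, $1\le L\le T$ and $\beta=\exp(\Lambda^{c_1}\kappa)$. Suppose that the Kalman residual $e$ of (1) is white at level $\gamma$. Then, for every continuation $y_+$ and hence for every attack,
$$\beta^{-1}\le\frac{1+\|\hat e_+\|}{1+\|e_+\|}\le\beta.\tag{4}$$
If also $0<\delta\le1$ and $T\ge16\Lambda^{2c_1}n^2L/\delta^2$, then
$$\|\hat e_+-e_+\|\le\delta(1+\|e_+\|)\quad\text{for every }y_+.\tag{5}$$
For an attack-free record and $\gamma$ as in Proposition 2.1, the whiteness hypothesis holds with probability at least $1-\alpha$.

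*Proof.* The Kalman generator is a candidate, so the selected generator has order at most $n$. Theorem 2.2, applied in both directions, gives (4). Under the second condition on $T$ we have $\kappa\le2n\sqrt{L/T}$ and $\Lambda^{c_1}\kappa\le\delta/2$. Hence $\beta-1\le\delta$, and (3) gives (5). ∎

For example, suppose the model-based $\chi^2$ monitor raises an alarm when $\|e_+\|>\vartheta$. Let the data-driven monitor do so when $1+\|\hat e_+\|>\beta(1+\vartheta)$. By (4), each of its alarms is also a model-based alarm, and it detects every attack for which $1+\|e_+\|>\beta^2(1+\vartheta)$.

**Remark 1 *(Poisoned records).*** Theorem 2.3 does not require $u=0$ on the record. An attacker may know the system and the noise, act from time zero, and even choose among the whitening generators of order at most $n$. Either the record fails the model-based whiteness test, or the conclusions of the theorem hold. We do not claim that the data-driven monitor can always recognize the first case. Gaussianity enters Theorem 2.3 only through Proposition 2.1. □

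The next result shows that no other monitor has a substantially better guarantee.

**Theorem 2.4 *(Data-driven undetectable attacks).*** Let $2\le n\le T$, $1\le L\le T$ and $0<\varepsilon\le1$. Let $\Sigma_0$ be any system (1) of order at most $n/2$, with $B=0$, $D=I$ and deterministic $\xi$.

(i) There is a deterministic attack on $\Sigma_0$, starting at time $T$, that shifts $e_+$ by a vector of norm at least $c\varepsilon(e^{c\kappa}-1)$ and has the following property. Every monitor whose false-alarm probability is at most $\alpha$ on all systems (1) of order at most $n$ detects it within the window with probability at most $\alpha+\varepsilon$.

(ii) Let $\delta\le1/2$. If a data-driven residual satisfies (5) with probability at least $3/4$ on attack-free records of all such systems, then $T\ge cn^2L/\delta^2$.

*Proof.* Let $d=\lfloor n/2\rfloor$. We first construct a polynomial that is small on the record and large on the window. The Hahn polynomials
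$$Q_j(x)=\sum_{i=0}^j(-1)^i\binom ji\binom{j+i}i\frac{x(x-1)\cdots(x-i+1)}{(T-1)\cdots(T-i)}$$
are orthogonal on $\{0,\dots,T-1\}$. By [15, §9.5] and the Chu–Vandermonde identity,
$$\sum_{x=0}^{T-1}Q_j(x)^2=\frac{T\,Q_j(-1)}{2j+1},\qquad Q_j(-1)=\prod_{i=1}^j\frac{T+i}{T-i}\ge e^{j^2/T}.$$
For $1\le l\le L$, all terms of $Q_j(-l)$ are positive and nondecreasing in $l$. Thus $Q_j(-l)\ge Q_j(-1)$. Since $\binom ji\binom{j+i}i\ge\binom j{2i}$, we also have
$$Q_j(-l)\ge\sum_i\binom j{2i}(l/T)^i\ge\tfrac12\big(1+\sqrt{l/T}\big)^j\ge\tfrac12e^{j\sqrt{l/T}/2}.$$

The polynomial $Z=\frac1T\sum_{j<d}(2j+1)Q_j$ has squared norm $Z(-1)$ on $\{0,\dots,T-1\}$. Hence
$$m(k)=\varepsilon Z(T-1-k)/\sqrt{Z(-1)}$$
has norm $\varepsilon$ on the record, and
$$\|m_+\|^2\ge\varepsilon^2\sum_{l=1}^LZ(-l)\ge c\varepsilon^2\,\frac{n^2L}{T}\,e^{c\kappa}.\tag{6}$$
For the last step, keep the terms with $j\ge\lfloor d/2\rfloor$ and $l\ge L/2$, and take the geometric mean of the two lower bounds on $Q_j(-l)$. When $n<4$, $\kappa$ is bounded and $Q_j(-l)\ge1$ suffices. Either $n\sqrt{L/T}\ge1$ or $\kappa\le2n\sqrt{L/T}$. In both cases (6) gives $\|m_+\|\ge c\varepsilon(e^{c\kappa}-1)$.

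Fix a unit vector $b\in\mathbb R^p$. Form $\Sigma_1$ by adding $KSb\,m(k)$ to the state equation of $\Sigma_0$ and $Sb\,m(k)$ to its output, where a noise-free chain of $d$ integrators generates $m$. This is a system (1) of order at most $n$. Its Riccati solution is $\operatorname{diag}(P,0)$, and its Kalman gain is $K$ on the old states and zero on the chain. Substitution in (2) shows that its Kalman residual is $e-bm$ for every sequence $y$, where $e$ is the Kalman residual of $\Sigma_0$. So under attack-free $\Sigma_1$, the sequence $e$ is Gaussian with identity covariance and mean $bm$.

The map $y\mapsto e$ is a causal affine bijection. There is therefore a sensor attack on $\Sigma_0$, starting at $T$, that adds $bm_+$ to $e_+$. The means of $e$ under attacked $\Sigma_0$ and attack-free $\Sigma_1$ differ by a vector of norm $\varepsilon$. The two laws of $y(0),\dots,y(T+L-1)$ are then within total variation distance $\varepsilon/2$. This proves (i).

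For (ii), take $\varepsilon=1/4$. The laws of the two attack-free records are within distance $1/8$, so on some record (5) holds for both systems. Choose the continuation with $e_+=0$. Then $\|\hat e_+\|\le\delta$ and $\|\hat e_++bm_+\|\le\delta(1+\|m_+\|)$. Hence $\|m_+\|\le4\delta$, and (6) gives the claim. ∎

**Remark 2 *(Explosive modes).*** The restriction $\rho(A)\le1$ cannot be dropped. Repeating the proof with $m(k)$ proportional to $\lambda^k$, $\lambda>1$, gives an undetectable shift of norm at least $\varepsilon\sqrt{\lambda^2-1}$ for every $T$. □

## III. Numerical example

Take $L=1$ and let $\Sigma_0$ consist of white measurement noise only, so that the preceding construction allows $d=n$. The sum defining $Z(-1)$ telescopes, and
$$\frac{|m(T)|^2}{\varepsilon^2}=\binom{T+n}{n}\Big/\binom Tn-1.$$
The example in [1] has order $n=50$, safe horizon $65$ and heuristic safe horizon $164$. For this order, $|m(T)|/\varepsilon$ exceeds $10^9$ at $T=65$ and $2000$ at $T=164$. It falls to one only near $T=3600$.

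Thus, after 164 attack-free samples of $\Sigma_0$, a monitor valid for all systems of order 50 detects a jump of 200 noise standard deviations, at the step when it occurs, with probability at most $\alpha+0.1$.

## IV. Conclusion and future work

For non-explosive stochastic linear systems, whiteness of the residual takes the place of the rank condition of the deterministic theory. The equivalence between model-based and data-driven monitors still requires no identifiability. The safe horizon, however, becomes quadratic in the order, and at horizons linear in the order the worst-case loss is exponential.

We have not optimized the power of $\Lambda$, so the exact dependence on the number of sensors remains open. Any proposed generator can be tested efficiently, but we have not shown that a whitening generator of low order can be found efficiently.

## Appendix: Proof of Theorem 2.2

We write $X\lesssim Y$ if $X\le\Lambda^cY$ for a universal $c$. This absorbs constants and fixed powers of $p$, $\gamma$ and $\log T$. The letter $\zeta$ denotes a point of the unit circle, $\sigma$ is normalized arc length, and $|J|$ is the length of a subset $J$ of the circle. Polynomials in the delay variable $z$ act on sequences by convolution.

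### A. The relation between the two residuals

Mark the matrices of the second generator with hats, and put $F=A-KC$. The transfer function from $e$ to $y$ is
$$G(z)=\big(I+zC(I-zA)^{-1}K\big)S,\qquad\det G=\det S\,\frac{\det(I-zF)}{\det(I-zA)}.$$
The map from $e$ to $\hat e$ is a cascade of order at most $2n$, with transfer function $H=\hat G^{-1}G$. Set
$$a=\det(I-zA)\det(I-z\hat F),\qquad\tilde a=\det(I-z\hat A)\det(I-zF),\qquad N=aH.$$
These are polynomials of degree at most $2n$. By admissibility, $a$ and $\tilde a$ have no zeros in the open disc. The generating function of the free response of the cascade is a polynomial of degree less than $2n$ divided by $a$. Hence, for every scalar polynomial $q$,
$$\big((qa)*\hat e\big)(k)=\big((qN)*e\big)(k)\qquad\text{for }k\ge\deg q+2n.\tag{7}$$

By the Fejér–Riesz theorem, there is a polynomial $s$ of degree at most $2n$, with $s(0)>0$ and no zeros in the open disc, such that $2p|s|^2=p|a|^2+\|N\|_F^2$ on the circle. Define the $2p\times2p$ function $\Phi$ and the scalar function $U$ by
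$$\Phi=\operatorname{diag}(aI,N)/s,\qquad U=-\log|\det\Phi|.$$
The rational function $\Phi$ satisfies $\|\Phi\|_F^2=2p$ on the circle. It is therefore analytic on the closed disc, where $\|\Phi\|_F^2\le2p$. The arithmetic-geometric mean inequality for its singular values gives
$$U\ge0,\qquad2p-\|\Phi\|_F^2\le2p(1-e^{-U/p})\le2U.\tag{8}$$
Moreover,
$$\det\Phi=\det H(0)\,a^{2p-1}\tilde a/s^{2p}.\tag{9}$$
So $U$ is harmonic in the open disc and is the Poisson integral of its boundary values.

Write each of $a$, $\tilde a$ and $s/s(0)$ as a product of $2n$ factors $1-\lambda_jz$ with $|\lambda_j|\le1$, allowing $\lambda_j=0$. Put
$$\tau(\zeta)=\sum_{j=1}^{6n}\frac1{|1-\lambda_j\zeta|}\ge3n.$$
Comparing factors shows that, if $\tau(\zeta)<\infty$, then for all complex $z$,
$$1-\tau(\zeta)|z-\zeta|\le|s(z)/s(\zeta)|\le e^{\tau(\zeta)|z-\zeta|}.\tag{10}$$
Each summand of $\tau$, truncated at $T$, has integral $O(\log T)$. Thus
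$$\int\min(\tau,T)\,d\sigma\lesssim n,\qquad|\{\tau\ge t\}|\lesssim n/t\quad(0<t\le T).\tag{11}$$

### B. Whiteness makes Φ nearly unitary

The first lemma is the classical Ingham product construction.

**Lemma A.1 *(Window).*** For $t\ge1$ there is a polynomial $W_t$ of degree at most $ct\log(2t)$ such that $W_t(1)=1$ and $|W_t(e^{i\omega})|\le e^{1-t|\omega|}$ for $|\omega|\le\pi$.

*Proof.* The polynomial $(1+z+\dots+z^{m-1})/m$ has modulus at most $\min(1,\pi/(m|\omega|))$ at $e^{i\omega}$. Multiply these polynomials for $m=\lceil e\pi t/j\rceil$, $1\le j\le\pi t$. Each factor with $j\le t|\omega|$ has modulus at most $1/e$. ∎

**Lemma A.2 *(Local isometry).*** There is a universal $c'$ such that $U(\zeta)\lesssim\tau(\zeta)/T$ whenever $\tau(\zeta)\le T/\Lambda^{c'}$.

*Proof.* Put $q(z)=W_{\tau(\zeta)}(z/\zeta)/s(\zeta)$, $f=qa$ and $g=qN$. Then $\operatorname{diag}(fI,g)$ equals $\Phi(\zeta)$ at $\zeta$. By (10) and Lemma A.1, $|f|\lesssim1$ and $\|g\|\lesssim1$ on the circle. Both have degree at most $\ell=\deg q+2n\lesssim\tau(\zeta)$. For large $c'$ we have $6\ell\le T$.

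Let $E(z)=\sum_{k<T}e(k)z^k$ and define $\hat E$ in the same way. By (7), the coefficients of $X=gE$ and $\hat X=f\hat E$ agree at the indices $\ell,\dots,T-1$.

Let $\mathcal K$ be the de la Vallée Poussin kernel centered at $\zeta$. It has degree at most $2\ell$ and satisfies $\int|\mathcal K|\,d\sigma\le3$. Integration against it evaluates at $\zeta$ every trigonometric polynomial of degree at most $\ell$. On the circle, $EE^*/T=\sum_jR_jz^j$, and only the lags $|j|\le3\ell$ contribute to $\int\mathcal Kg(EE^*/T)g^*d\sigma$. Therefore (W2) gives
$$\Big\|\frac1T\int\mathcal KXX^*d\sigma-g(\zeta)g(\zeta)^*\Big\|+\Big\|\frac1T\int\mathcal K\hat X\hat X^*d\sigma-|f(\zeta)|^2I\Big\|\lesssim\sqrt{\ell/T}.$$

These integrals involve only pairs of coefficients whose indices differ by at most $2\ell$. So their difference is unchanged if we keep only the coefficients of $X$ and $\hat X$ with indices in $[0,3\ell)\cup[T-2\ell,T+\ell)$.

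Each of the two retained pieces of $X$ is a block of consecutive terms of $g(z)\sum_{k\in\mathcal J}e(k)z^k$, where $\mathcal J=[0,3\ell)$ or $\mathcal J=[T-3\ell,T)$. By (W1), this product is $\lesssim\sqrt\ell$ on the circle. Extracting a block increases the supremum by at most a Lebesgue constant, which is $O(\log T)$. The same holds for $\hat X$. The two normalized integrals therefore differ by $\lesssim\ell/T$.

It follows that $\Phi(\zeta)\Phi(\zeta)^*$ is within $\lesssim\sqrt{\ell/T}$ of a multiple of the identity. Its trace is $2p$, so its eigenvalues are $1+\epsilon_i$, with $\sum\epsilon_i=0$ and $|\epsilon_i|\lesssim\sqrt{\tau(\zeta)/T}$. For large $c'$ we have $|\epsilon_i|\le1/2$, and then
$$2U(\zeta)=\sum_i\big(\epsilon_i-\log(1+\epsilon_i)\big)\le\sum_i\epsilon_i^2\lesssim\tau(\zeta)/T.\qquad∎$$

### C. Removing the exceptional frequencies

Let $M=T/\Lambda^{c_0}$, where $c_0$ is large enough that Lemma A.2 applies whenever $\tau\le2M$. The implied constants in this subsection do not depend on $c_0$.

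By (11), the open set $\{\tau>M\}$ has length $\lesssim n/M$. This is at most $1/2$ if $c_1$ is large in terms of $c_0$. In particular, $M\ge3n$. Call a component $J$ of this set a *bad arc* if $|J|>1/(2M)$, and fix one of its endpoints $\zeta_J$. Then
$$\tau(\zeta_J)=M,\qquad|J|\le1/2,\qquad\sum_J|J|\lesssim n/M.\tag{12}$$
Points outside the bad arcs are *good*. They satisfy $\tau\le2M$. Indeed, at an endpoint of a short component every $|1-\lambda_j\zeta|$ is at least $1/M$, and inside that component it is at least half its endpoint value.

**Lemma A.3 *(Mass of U).*** We have
$$\int_{\rm good}U\,d\sigma\lesssim n/T,\qquad\int_JU\,d\sigma\lesssim M|J|^2,\qquad U(0)\lesssim n^2/M.$$

*Proof.* The first bound follows from Lemma A.2 and (11). For the second, let $d_j=|1-\lambda_j\zeta_J|$. By (9), for $\zeta\in J$,
$$U(\zeta)\le U(\zeta_J)+2p\sum_j\Big|\log\frac{|1-\lambda_j\zeta|}{d_j}\Big|.$$
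We claim that the $j$th summand has integral at most $c|J|^2/d_j$ over $J$. If $d_j\ge2|J|$, the summand is at most $2|J|/d_j$. Otherwise, the positive part of the logarithm is at most $|J|/d_j$. Its negative part is at most $\log^+(2|J|/|1-\lambda_j\zeta|)$, whose integral is at most $c|J|\le2c|J|^2/d_j$. This proves the claim.

Now use $\sum_j1/d_j=M$ and $U(\zeta_J)\lesssim1\le2M|J|$. The third bound follows from the first two, (12) and the mean value property. ∎

For an analytic function $f$, define the Besov seminorm
$$\|f\|_{\mathcal B}=\int_0^1\!\!\int\|f'((1-h)\zeta)\|_F\,d\sigma(\zeta)\,\frac{dh}{\sqrt h}.$$

**Lemma A.4 *(Causal filter).*** There are polynomials $q,\Theta$ of degree $\lesssim M$ and a number $0\le\eta\lesssim n^2/M$ such that $qs=\psi(1-\Theta)$, where $\psi$ is analytic on the closed disc and has no zeros in the open disc. On the closed disc,
$$|\Theta|\le T^{-3},\qquad|\psi|\le e^\eta.$$
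Moreover, $\psi(0)=1$ and $\|\psi\|_{\mathcal B}\lesssim e^{2\eta}n/\sqrt M$.

*Proof.* In this proof $j$ ranges over the factors of $s$. Say that $j$ is *near* a bad arc $J$ if $|1-\lambda_j\zeta_J|\le2|J|$. Since $\tau(\zeta_J)=M$, at most $2M|J|$ indices are near $J$. Assign $j$ to a longest arc that it is near, and let $\eta_j$ be the length of that arc. Put $\eta_j=0$ if there is no such arc. Define
$$\lambda_j'=(1-\eta_j)\lambda_j,\qquad\chi=\prod_j(1-\lambda_j'z),\qquad\psi=\frac{s}{s(0)\chi},\qquad\eta=\sum_j\eta_j.$$
By (12), $\eta\le2M\sum_J|J|^2\lesssim n^2/M$. The identity $|1-tw|^2-t|1-w|^2=(1-t)(1-t|w|^2)$ gives, on the closed disc,
$$|1-\lambda_j'z|\ge\sqrt{1-\eta_j}\,|1-\lambda_jz|.\tag{13}$$
Hence every subproduct of the factors $(1-\lambda_jz)/(1-\lambda_j'z)$ of $\psi$ has modulus at most $e^\eta$.

*The seminorm.* Let $\psi_J$ be the product of the factors assigned to $J$, and let $z=(1-h)\zeta$. For each such factor, $|1-\lambda_j'z|\ge|J|$ and $|1-\lambda_j'\zeta_J|\le3|J|$. It follows that $|1-\lambda_j'z|\ge c(|J|+|\zeta-\zeta_J|)$. The derivative of the factor has modulus at most $|J|/|1-\lambda_j'z|^2$. Combining this with Cauchy's estimate gives
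$$|\psi_J'(z)|\le ce^\eta\min\big(Y_J(\zeta),1/h\big),\qquad Y_J(\zeta)=\frac{M|J|^2}{(|J|+|\zeta-\zeta_J|)^2}.$$
Since $\int_0^\infty\min(Y,1/h)h^{-1/2}dh=4\sqrt Y$, we get $\|\psi_J\|_{\mathcal B}\lesssim e^\eta\sqrt M|J|$. The product rule and (12) give the bound on $\|\psi\|_{\mathcal B}$.

*Polynomial approximation.* On the whole circle,
$$\sum_j|1-\lambda_j'\zeta|^{-1}\le3M.\tag{14}$$
At good points this follows from (13). At a point $\zeta\in J$, it suffices to show that $|1-\lambda_j'\zeta|\ge|1-\lambda_j\zeta_J|/3$. If $j$ is near $J$, this holds because $|1-\lambda_j'\zeta|\ge\eta_j\ge|J|$. Otherwise it follows from (13) and $|1-\lambda_j\zeta|\ge|1-\lambda_j\zeta_J|/2$.

By (14), $1/\chi$ is analytic on the closed disc, and
$$|\chi(\zeta)/\chi(\zeta e^{i\omega})-1|\le e^{3M|\omega|}-1.$$
Let $\Pi$ be the convolution, on the circle, of $1/\chi$ with the probability density proportional to $|W_t|^2$. It is a polynomial of degree at most $\deg W_t$. Since $W_t(1)=1$, the Cauchy–Schwarz inequality gives $\int|W_t|^2d\sigma\ge1/(1+\deg W_t)$. For $t\ge3M$ we obtain
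$$|1-\chi\Pi|\le ct\log(2t)\int_0^\pi e^{-2t\omega}(e^{3M\omega}-1)\,d\omega\le\frac{cM\log(2t)}t.$$
This is at most $1/2$ when $t$ is a large universal multiple of $M\log T$. Set
$$\Theta=(1-\chi\Pi)^{\lceil3\log_2T\rceil},\qquad q=\frac{1-\Theta}{s(0)\chi}.$$
Then $q$ is a polynomial, because $\chi$ divides $1-\Theta$. Both degrees are $\lesssim M$. ∎

We now fix $c_0$ so large that $\deg\Theta$ and $\deg q+2n$ are at most $T/2$. From here on, $T\lesssim M\le T$. Put
$$f=qa,\qquad g=qN,\qquad\Psi=\operatorname{diag}(fI,g)=\psi(1-\Theta)\Phi.$$

### D. Smoothness of the filtered relation

**Lemma A.5 *(Besov bound).*** If $\eta\le1$, then $\|\Psi\|_{\mathcal B}\lesssim n/\sqrt T$.

*Proof.* The polynomial $\Psi$ is $\lesssim1$ on the disc, so Bernstein's inequality gives $\|\Psi'\|_F\lesssim T$. The region where $\zeta$ lies in a bad arc and $h\le1/M$ therefore contributes $\lesssim(n/M)TM^{-1/2}\lesssim n/\sqrt T$.

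Also $|\Theta'|\le T^{-2}$, so $\|\psi(1-\Theta)\|_{\mathcal B}\lesssim n/\sqrt T$. By the product rule, it remains to bound the integral of $\|\Phi'\|_Fh^{-1/2}$ outside that region.

Let $P_z$ be the Poisson kernel at $z=(1-h)\zeta$. As in the definition of the Garsia norm [16], put
$$V(z)^2=\int\|\Phi-\Phi(z)\|_F^2P_z\,d\sigma=2p-\|\Phi(z)\|_F^2.$$
By (8), $V\lesssim\min(1,\sqrt U)$. Apply Cauchy's formula to $\Phi-\Phi(z)$, and use $|w-z|^{-j-1}\le h^{-j}P_z(w)$ for $|w|=1$. This gives
$$\|\Phi^{(j)}(z)\|_F/j!\le h^{-j}V(z)\qquad(j\ge1).\tag{15}$$

*Away from the circle.* For $1/(32M)\le h\le1$, let $\mathcal E_h=\{\tau\ge1/(16h)\}$. By (11), $|\mathcal E_h|\lesssim nh$. Write $U=U_{\rm g}+\sum_JU_J$, where the terms are the Poisson integrals of the restrictions of $U$ to the good set and to the bad arcs. The Cauchy–Schwarz inequality and Lemma A.3 give
$$\int_{\mathcal E_h}\sqrt{U_{\rm g}((1-h)\zeta)}\,d\sigma\lesssim\sqrt{nh}\sqrt{n/T}.$$
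For $|\zeta-\zeta_J|\ge2|J|$, the same lemma gives $U_J((1-h)\zeta)\lesssim hM|J|^2/|\zeta-\zeta_J|^2$. Hence
$$\int\min\big(1,\sqrt{U_J((1-h)\zeta)}\big)\,d\sigma\lesssim|J|+\sqrt{hM}\,|J|\lesssim\sqrt{hM}\,|J|.$$
Summing with (12), we find $\int_{\mathcal E_h}V((1-h)\zeta)\,d\sigma\lesssim n\sqrt{h/T}$. Therefore
$$\mathcal S:=\int_{1/(32M)}^1\int_{\mathcal E_h}V((1-h)\zeta)\,d\sigma\,\frac{dh}{h^{3/2}}\lesssim\frac n{\sqrt T}.$$
By (15) with $j=1$, this covers the bad arcs for $h\ge1/M$. It also covers each good $\zeta$ for $h\ge h_\zeta:=1/(16\tau(\zeta))$, since $h_\zeta\ge1/(32M)$.

*Near a good point.* We first show that $\Phi$ is analytic and $\lesssim1$ on the disc $|z-\zeta|\le8h_\zeta$. By (10), $|s(z)|\ge|s(\zeta)|/2$ there. For $|z|>1$, the maximum principle, applied to the reversed conjugate of the numerator divided by $s$, gives
$$\|\operatorname{diag}(aI,N)(z)\|_F\le\sqrt{2p}\,|z|^{2n}|s(1/\bar z)|.$$
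On the disc in question this is $\lesssim|s(\zeta)|$, by (10) and $\tau\ge3n$.

Take $h_0\in[h_\zeta,2h_\zeta]$ and $z_0=(1-h_0)\zeta$. The disc of radius $2h_0$ about $z_0$ lies in the preceding disc. By Cauchy's estimate and (15), the $j$th Taylor coefficient of $\Phi$ at $z_0$ is $\lesssim h_0^{-j}\min(V(z_0),2^{-j})$ for $j\ge1$. Splitting the Taylor series at $j=3\log_2T$ gives, for $h\le h_\zeta$,
$$\|\Phi'((1-h)\zeta)\|_F\lesssim h_0^{-1}\sum_{j\ge1}j\min(V(z_0),2^{-j})\lesssim h_0^{-1}\big(V(z_0)+T^{-1}\big).$$
Consequently,
$$\int_0^{h_\zeta}\|\Phi'((1-h)\zeta)\|_F\frac{dh}{\sqrt h}\lesssim h_0^{-1/2}V(z_0)+T^{-1/2}.$$
Average over $h_0$ with respect to $dh_0/h_0$, and integrate over the good points. The result is $\lesssim\mathcal S+T^{-1/2}\lesssim n/\sqrt T$. ∎

### E. Completion of the proof

Equation (7) holds throughout the detection window. Let $\mathcal T_f$ and $\mathcal T_g$ be the lower triangular block Toeplitz matrices of $fI$ and $g$ with $L$ block rows. Then
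$$\mathcal T_f\hat e_+=\mathcal T_ge_++r_0,$$
where block $l\in\{0,\dots,L-1\}$ of $r_0$ is
$$\sum_{i=0}^{T-1}\big(g_{l+1+i}\,e(T-1-i)-f_{l+1+i}\,\hat e(T-1-i)\big).\tag{16}$$
Since $f(0)\ne0$, the identity in (3) holds with $I+\Delta=\mathcal T_f^{-1}\mathcal T_g$ and $r=\mathcal T_f^{-1}r_0$. Neither depends on $y_+$. We bound them in two ways.

*A bound for all $\kappa$.* On the disc, $|f|$ and $\|g\|$ are $\lesssim e^\eta$. By (W1), every residual sample on the record has norm at most $\sqrt\gamma$. Thus $\|\mathcal T_g\|\lesssim e^\eta$ and $\|r_0\|\lesssim T^{3/2}e^\eta$.

Since $\|N/s\|_F^2\le2p$, we have $|\det(N/s)|\le2^{p/2}$, and hence $|a/s|\ge e^{-U}/2$. So $|f|\ge|\psi|e^{-U}/4$. The function $U+\eta-\log|\psi|$ is nonnegative and harmonic, and its value at zero is $\lesssim n^2/T$. Harnack's inequality gives
$$|1/f(z)|\le4\exp\big(\Lambda^cn^2/(Th)\big)\qquad\text{for }|z|=1-h.$$
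Choose $h=\min(1/2,n/\sqrt{LT})$, so that $hL\le\kappa$ and $n^2/(Th)\le2\kappa$. By Cauchy's estimate, the first $L$ Taylor coefficients of $1/f$ have modulus at most $4\exp(\Lambda^c\kappa)$. These are the entries of $\mathcal T_f^{-1}$, so $\|\mathcal T_f^{-1}\|\le4L\exp(\Lambda^c\kappa)$. Using $\eta\lesssim\kappa$ and $L\le T\le e^\Lambda$, we conclude that
$$1+\|\Delta\|_F+\|r\|\le\exp\big(\Lambda^c(1+\kappa)\big).\tag{17}$$

*A bound for small $\kappa$.* Suppose that $\kappa\le\Lambda^{-c_2}$, where $c_2$ is a large universal constant. Then $\eta\le1$, and Lemma A.5 applies.

The matrix $\Phi(0)=\operatorname{diag}(I,\hat S^{-1}S)/s(0)$ is lower triangular, with positive diagonal entries $\phi_i$. Since $\|\Phi(0)\|_F^2\le2p$,
$$\|\Phi(0)-I\|_F^2\le2\sum_i(1-\phi_i)\le-2\sum_i\log\phi_i=2U(0)\lesssim n^2/T.$$
As $\Psi(0)=(1-\Theta(0))\Phi(0)$, we get $\|\Psi(0)-I\|_F\lesssim n/\sqrt T$.

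The other coefficients of $\Psi$ are given by the area integrals
$$\Psi_j=\frac1\pi\int_{|z|<1}\Psi'(z)\bar z^{\,j-1}\,d\mathrm A(z)\qquad(j\ge1).\tag{18}$$
Minkowski's inequality gives $(\sum_{j\ge1}\|\Psi_j\|_F^2)^{1/2}\le2\|\Psi\|_{\mathcal B}$. Therefore
$$\|\mathcal T_f-I\|_F+\|\mathcal T_g-I\|_F\lesssim n\sqrt{L/T}.$$

For $|z|=1-h$, Abel summation, (W1) and Jensen's inequality give
$$\Big\|\sum_{i=0}^{T-1}e(T-1-i)\bar z^{\,i}\Big\|\le h\sum_{i\ge0}(1-h)^i\sqrt{\gamma(i+1)}\le\sqrt{\gamma/h}.$$
The same holds for $\hat e$. Substituting (18) in (16) shows that each block of $r_0$ has norm at most $4\sqrt\gamma\,\|\Psi\|_{\mathcal B}$. Thus $\|r_0\|\lesssim n\sqrt{L/T}$. For large $c_2$ we have $\|\mathcal T_f^{-1}\|\le2$, and so
$$\|\Delta\|_F+\|r\|\lesssim\kappa.\tag{19}$$

Take $c_1$ sufficiently large. If $\kappa\le\Lambda^{-c_2}$, then (19) implies (3). Otherwise $1+\kappa\lesssim\kappa$, and (17) implies (3). ∎
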